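# Combining Learners by Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of recursive functions is unionable if adding it to a learnable class always gives a learnable class. Jain, Kötzing and Stephan found sufficient conditions for two effective forms of this property and left open whether they are necessary. We prove a normal form for all effective ways of combining finitely many explanatory or behaviourally correct learners: each can be replaced by a vote between the given learners and some auxiliary voters. These voters are fixed if the learners are used as black boxes, and depend only on a bound on the indices if the programs may be read. We derive characterisations of the unionability notions and settle both questions. We then show that reading the program is strictly more powerful than black-box access, and that no countable family of learners captures the unionable classes. Unionability is $\Pi^0_5$-complete for explanatory learning and $\Pi^0_6$-complete for behaviourally correct learning.

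## 1 Introduction

In Gold's model of inductive inference [8], a learner reads the values of a recursive function and conjectures programs for it. An *explanatory* (**Ex**) learner must converge to one correct program. A *behaviourally correct* (**BC**) learner must be correct from some point on.

Bārzdiņš [2] and Blum and Blum [4] discovered that two learners cannot always be merged into one. Merging is possible, however, when something is known about how the learners fail. It works for *reliable* learners, which never converge to a wrong program (Minicozzi [13]), and for *confident* learners, which always converge (Osherson, Stob and Weinstein [15]). It also works for a team in which a majority succeeds (Pitt and Smith [16]; see Apsītis et al. [1] for unions of three classes).

Jain, Kötzing and Stephan [10] asked which classes $\mathcal S$ can be added to *every* learnable class. They called such a class *unionable*, and *constructively unionable* if the new learner can be computed from the old one. They called it *constructively singleton-unionable* if a single function, given by a program, can be added effectively. They proved the following for **Ex** and **BC**, and left both converses open for **Ex**.

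1. A class with a weakly confident learner is constructively singleton-unionable.
2. A class with a learner that is both weakly confident and weakly reliable is constructively unionable.

Here "weakly" means that only recursive inputs are considered. We know of no later work on these two questions.

Behind all these results lies a more general question: what methods of combining learners are there? We show that there is essentially one.

1. Every black-box method of combining $n$ learners can be replaced by a vote with $2^n$ fixed auxiliary voters. Every method that reads the programs can be replaced by such a vote whose auxiliary voters are computed from a bound on the indices (Theorem 11).
2. This leads to characterisations of the unionability notions for **Ex** and **BC** (Theorem 12). The first converse above is true and the second is false. A class can be added to every **Ex**-learner in a black-box way iff it has a weakly confident learner and a *possibly different* weakly reliable learner.
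3. The bound on the indices is needed. Some class can be added effectively to every learner, but only by using the learner's program (Theorem 18). Moreover, a constructively **Ex**-unionable class need not be **BC**-unionable (Theorem 20).
4. Without effectivity, no characterisation of the form "$\mathcal S$ has a learner of such and such a type" is possible (Theorem 22). Unionability is $\Pi^0_5$-complete for **Ex** and $\Pi^0_6$-complete for **BC** (Theorem 23). It cannot be tested against confident and reliable learners alone (Theorem 24).

Several ingredients are classical. Section 3 puts two known descriptions of learning into a common form: learning from a bound on the least index (Freivalds and Wiehagen [7], by amalgamation of programs as in [6]) and next-value prediction (Podnieks [17]). Our votes have the shape of Moulin's median rules with phantom voters [14]. The proof of the normal form adapts the locking argument of Blum and Blum [4]. Hoyrup and Rojas [9] showed, for other tasks, that a program is worth an oracle plus a bound on its size. The movable trees of Section 6 follow the method of Martin and Pour-El [12] and Jockusch and Soare [11]. Beros [3] determined the arithmetical complexity of learnability itself for families of languages.

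## 2 Preliminaries

We use the notation of [10] and refer to Soare [19] for recursion theory. Fix an acceptable numbering $\varphi$. Let $W_e$ be the domain of $\varphi_e$, let $K$ be the halting problem and let $\mathcal R$ be the class of total recursive functions.

The set of finite sequences of natural numbers is $\mathrm{Seq}$, and $\preceq$ is the prefix relation. We write $f[m]$ for $f(0)\dots f(m-1)$ and $\sigma^-$ for $\sigma$ without its last element. A *learner* is a partial recursive map from $\mathrm{Seq}$ to $\mathbb N\cup\{?\}$, and $M_0,M_1,\dots$ is an acceptable numbering of the learners.

**Definition 1.** Let $M$ be defined on all prefixes of $f\in\mathcal R$. Then $M$ **Ex**-*learns* $f$ if its outputs on $f$ converge to an index of $f$. It **Fin**-*learns* $f$ if these outputs consist of finitely many ? followed by one index of $f$ repeated forever. It **BC**-*learns* $f$ if almost all of them are indices of $f$. The class of functions $I$-learnt by $M$ is $I(M)$.

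A class is in **WConf**, **WRel** or **WConfRel** if it is **Ex**-learnt by a total learner which, on every $f\in\mathcal R$, respectively

(a) converges to a number or to ? (*weakly confident*);

(b) converges to a number only if it **Ex**-learns $f$ (*weakly reliable*);

(c) either **Ex**-learns $f$ or converges to ?.

From now on $I$ is **Ex** or **BC**. The first three notions below are from [10].

**Definition 2.** A class $\mathcal S\subseteq\mathcal R$ is

(a) *$I$-unionable* if $\mathcal S\cup I(M_e)$ is $I$-learnable for every $e$;

(b) *constructively $I$-unionable* if an index of an $I$-learner for $\mathcal S\cup I(M_e)$ can be computed from $e$;

(c) *constructively singleton-$I$-unionable* if an index of an $I$-learner for $\mathcal S\cup(\{\varphi_e\}\cap\mathcal R)$ can be computed from $e$;

(d) *black-box $I$-unionable* if there is an oracle machine $\Gamma$ such that $\Gamma^N$ $I$-learns $\mathcal S\cup I(N)$ for every total learner $N$.

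In (d), the machine may query $N$ on arbitrary sequences. Its conjectures are ordinary programs without an oracle.

**Proposition 3.**

(a) [2, 4] The class $\{f\in\mathcal R\mid\varphi_{f(0)}=f\}$ is in **WConf** and the class $\{f\in\mathcal R\mid f(x)=0\text{ for almost all }x\}$ is in **WRel**. Their union is not **BC**-learnable.

(b) [8] For no $\sigma$ is $\{f\in\mathcal R\mid\sigma\prec f\}$ **Ex**-learnable.

(c) [5] Adding finitely many recursive functions preserves $I$-learnability.

(d) [15] A learner can be effectively replaced by a total one which $I$-learns at least the same functions.

We use (d) without mention.

## 3 Learners and Lists

A learner can fail in two opposite ways. The following definition separates them on a single function.

**Definition 4.** A learner $M$ *signals* at $\sigma$ if $M(\sigma)=\,?$, or if $I=\mathbf{Ex}$, $\sigma$ is non-empty and $M(\sigma)\ne M(\sigma^-)$. Let $M$ be defined on all prefixes of $f\in\mathcal R$.

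(a) $M$ is *reliable on $f$* if it $I$-learns $f$ or signals infinitely often on $f$.

(b) $M$ is *confident on $f$* if it signals only finitely often on $f$ and, in case $I=\mathbf{BC}$, almost all its conjectures on $f$ compute subfunctions of $f$.

Thus $M$ $I$-learns $f$ iff it is both confident and reliable on $f$. A property holds *on a class* if it holds on every member. We now replace learners by sets, so that unions and intersections become available.

**Definition 5.** A *list* is a recursively enumerable set $X\subseteq\mathrm{Seq}\times\mathbb N$. It *offers $y$ at $\sigma$* if $(\sigma,y)\in X$. Let $f\in\mathcal R$ have least index $e$.

(a) For $I=\mathbf{Ex}$, the list $X$ is *complete on $f$* if it offers $e$ at almost all prefixes of $f$. A *fault* of $X$ on $f$ is a number other than $e$ offered at some prefix of $f$.

(b) For $I=\mathbf{BC}$, the list $X$ is *complete on $f$* if it offers $f(m)$ at $f[m]$ for almost all $m$. A *fault* of $X$ on $f$ is a pair $(f[m],y)\in X$ with $y\neq f(m)$.

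A list is *sound on $f$* if it has finitely many faults on $f$. It *identifies* $f$ if it is sound and complete on $f$.

Soundness on $f$ is preserved under sublists and finite unions. Completeness on $f$ is preserved under superlists and finite intersections. Put
$$E_e=\mathrm{Seq}\times\{e\}\ \text{ for }\mathbf{Ex},\qquad E_e=\{(\sigma,y)\mid \sigma y\preceq\varphi_e\}\ \text{ for }\mathbf{BC}.$$
The list $E_e$ has at most one fault on any function. It is complete on $f$ if $e$ is the least index of $f$.

**Lemma 6.** For uniformly enumerable lists $Y_0,Y_1,\dots$ define the *diagonal intersection*
$$\Delta_iY_i=\bigcup_e\,(E_e\cap Y_0\cap\dots\cap Y_e).$$
It is sound on $f\in\mathcal R$ if some $Y_i$ is, and complete on $f$ if all $Y_i$ are.

**Proof.** For every $i$ it is contained in $Y_i\cup E_0\cup\dots\cup E_i$. It contains $E_e\cap Y_0\cap\dots\cap Y_e$ for the least index $e$ of $f$. □

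Two more notations are needed for **BC**. Let $c(X,\rho)$ be the number of pairs $(\tau,y)$ enumerated into $X$ within $|\rho|$ steps such that $\tau$ is a proper prefix of $\rho$ and $y\ne\rho(|\tau|)$. This number is computable and non-decreasing in $\rho$. It is bounded along $f$ iff $X$ is sound on $f$. Let $p(X,\sigma)$ be a program which starts with the values $\sigma$ and repeatedly appends the first value that $X$ is found to offer at the sequence built so far.

**Lemma 7.**

(a) Every learner $M$ has a list $L(M)$, uniformly enumerable from the graph of $M$, which is sound wherever $M$ is confident and complete wherever $M$ is reliable.

(b) From a list $X$ one can compute a total learner $M[X]$ which is confident wherever $X$ is sound and reliable wherever $X$ is complete.

**Proof.** (a) Suppose $M$ is defined on all prefixes of $\sigma$ and signals at $b$ of them. Let $L(M,\sigma)$ consist of $E_0\cup\dots\cup E_b$ and, if $M(\sigma)$ is a number $i$, also of
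$$E_0\cup\dots\cup E_i\ \text{ for }\mathbf{Ex},\qquad\{(\rho,y)\mid\varphi_i(|\rho|)=y\}\ \text{ for }\mathbf{BC}.$$
These lists have two properties.

(I) If $M$ is confident on $f$, then a single list which is sound on $f$ contains $L(M,f[m])$ for almost all $m$. A finite union of lists $E_i$ will do, together with $\{(\rho,f(|\rho|))\mid\rho\in\mathrm{Seq}\}$ for **BC**.

(II) If $M$ is reliable on $f$ and $e$ is the least index of $f$, then $E_e\subseteq L(M,f[m])$ for almost all $m$. Indeed, either $b$ tends to infinity or almost all conjectures are indices of $f$.

Let $L(M)$ offer at $\sigma$ what $L(M,\sigma)$ offers at $\sigma$, and nothing if $L(M,\sigma)$ is undefined. Only finitely many values are offered at each $\sigma$, so (I) and (II) give the claim.

(b) For **Ex**, let $b$ be the largest number offered at a prefix of $\sigma$ within $|\sigma|$ enumeration steps, or $0$ if there is none. Let $B$ contain those $i\le b$ for which $\varphi_i$ is not seen to contradict $\sigma$ within $|\sigma|$ steps. Output a program, depending injectively on $(b,B)$, which returns on each input the first value produced by a program in $B$.

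If $X$ is not sound on $f$, then $b$ is unbounded and the learner signals infinitely often. Otherwise $b$ and $B$ converge, and the final $B$ is $\{i\le b\mid\varphi_i\subseteq f\}$. If $X$ is also complete on $f$, then this set contains an index of $f$ and the final program computes $f$.

For **BC**, output ? if $\sigma$ is non-empty and $c(X,\sigma)>c(X,\sigma^-)$, and output $p(X,\sigma)$ otherwise. If $X$ is not sound on $f$, then the learner signals infinitely often. If $X$ is sound on $f$, then it signals finitely often and $p(X,f[m])$ computes a subfunction of $f$ for almost all $m$. If $X$ is also complete on $f$, then almost all these subfunctions are total. □

## 4 A Normal Form for Combining Learners

A method for combining learners is expected to work when its inputs meet certain guarantees. These guarantees may vary from function to function.

**Definition 8.** Fix $n\ge1$. A *promise* is a triple $(f,C,D)$ with $f\in\mathcal R$ and $C,D\subseteq\{1,\dots,n\}$. Total learners $N_1,\dots,N_n$ *keep* it if $N_i$ is confident on $f$ for all $i\in C$ and reliable on $f$ for all $i\in D$.

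An oracle machine $\Gamma$ *succeeds* on the promise if $\Gamma^{N_1,\dots,N_n}$ $I$-learns $f$ whenever $N_1,\dots,N_n$ keep it. A recursive function $h$ *succeeds* on it if $M_{h(e_1,\dots,e_n)}$ $I$-learns $f$ whenever $M_{e_1},\dots,M_{e_n}$ keep it.

So the learners in $C\cap D$ are promised to learn $f$, and nothing is promised about those outside $C\cup D$.

**Definition 9.** A *vote* is a family $Z$ of lists $Z_A$, one for each $A\subseteq\{1,\dots,n\}$. Put
$$V_Z(Y_1,\dots,Y_n)=\bigcup_A\Big(Z_A\cap\bigcap_{i\in A}Y_i\Big).$$
Applied to total learners $N_1,\dots,N_n$, the vote yields the following learner. For **Ex** it is $M[V_Z(L(N_1),\dots,L(N_n))]$. For **BC** it maps $\sigma$ to $p(V_Z(L(N_1,\sigma),\dots,L(N_n,\sigma)),\sigma)$.

An offer is thus accepted when it is supported by a coalition $A$ and by the auxiliary voter $Z_A$. A vote uses its inputs as black boxes. For **Ex**, the construction of $M[X]$ needs only an enumeration of $X$. For **BC**, each conjecture depends on finitely many outputs of the $N_i$.

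For example, $Y_1\cap Y_2$ merges two weakly reliable learners, $Y_1\cup Y_2$ merges two weakly confident ones, and the majority of three lists merges a team in which two members succeed. In these votes every $Z_A$ is empty or is $\mathrm{Seq}\times\mathbb N$.

**Lemma 10.** Suppose $Z_D$ is complete on $f$, and $Z_A$ is sound on $f$ for every $A$ disjoint from $C$. Then the vote $Z$ succeeds on $(f,C,D)$.

**Proof.** For all lists $Y_1,\dots,Y_n$,
$$Z_D\cap\bigcap_{i\in D}Y_i\ \subseteq\ V_Z(Y_1,\dots,Y_n)\ \subseteq\ \bigcup_{A\cap C=\emptyset}Z_A\ \cup\ \bigcup_{i\in C}Y_i .$$
For **Ex** the claim now follows from Lemma 7. For **BC**, use (I) and (II) from its proof. For almost all $m$, the list used at $f[m]$ lies between a fixed list complete on $f$ and a fixed list sound on $f$. Hence, for large $m$, it offers exactly $f(m')$ at each $f[m']$ with $m'\ge m$. The conjecture at $f[m]$ then computes $f$. □

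**Theorem 11 (Normal form).** Let $I$ be **Ex** or **BC**.

(a) For every oracle machine $\Gamma$ there is a vote which succeeds on every promise on which $\Gamma$ succeeds.

(b) For every recursive $h$ one can compute from $k$ a vote $Z^k$ with the following property. If $h$ succeeds on $(f,C,D)$, and $M_{e_1},\dots,M_{e_n}$ keep this promise with $e_1,\dots,e_n\le k$, then $Z^k$ applied to these learners $I$-learns $f$.

**Proof.** The learner $M[E_e]$ is confident on all of $\mathcal R$. It learns $f$ if $e$ is the least index of $f$.

(a) Fix $A\subseteq\{1,\dots,n\}$. A *table* is a finite partial function from $A\times\mathrm{Seq}$ to $\mathbb N\cup\{?\}$. It prescribes finitely many outputs of the learners $N_i$ with $i\in A$.

For a table $\mu$ and a number $e$, let $Y_{\mu,e}$ contain the pairs enumerated into $L(\Gamma^{N_1,\dots,N_n})$ by some finite computation in which

- the queries to the $N_i$ with $i\in A$ are answered by one table extending $\mu$, and
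- all other queries are answered by $M[E_e]$.

These lists are uniformly enumerable. Let $Z_A$ be their diagonal intersection over all pairs $(\mu,e)$. Suppose $\Gamma$ succeeds on $(f,C,D)$. We verify the hypotheses of Lemma 10.

*Completeness.* Let $A=D$ and take any $\mu,e$. For $i\in D$, let $N_i$ follow $\mu$ where $\mu$ is defined and output a fixed index of $f$ elsewhere. For $i\notin D$, let $N_i=M[E_e]$. All these learners are confident on $f$, and those in $D$ learn $f$. So they keep the promise, and $L(\Gamma^{N_1,\dots,N_n})$ is complete on $f$. This list is contained in $Y_{\mu,e}$. By Lemma 6, $Z_D$ is complete on $f$.

*Soundness.* Let $A\cap C=\emptyset$ and let $e$ be the least index of $f$. By Lemma 6 it suffices to find one $\mu$ for which $Y_{\mu,e}$ is sound on $f$. Suppose there is none. We build an increasing sequence of tables, starting with the empty table $\mu_0$.

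Given $\mu_s$, search for a table extending it which produces a fault on $f$ different from the $s$ faults found earlier. The search is effective because $f$ is recursive. It ends because $Y_{\mu_s,e}$ has infinitely many faults on $f$. Extend the table found to $\mu_{s+1}$, so that each learner in $A$ outputs ? at a new prefix of $f$ and is defined on the $s$-th member of $\mathrm{Seq}$.

The tables define total recursive learners $N_i$ for $i\in A$. They are reliable on $f$, since they signal infinitely often. For $i\notin A$ let $N_i=M[E_e]$, which learns $f$. As $C$ is disjoint from $A$, the promise is kept. But $L(\Gamma^{N_1,\dots,N_n})$ has infinitely many faults on $f$. So $\Gamma^{N_1,\dots,N_n}$ does not learn $f$, a contradiction.

(b) Fix $A$ and $k$. For a number $e$ and numbers $d_i\le k$ $(i\in A)$, form the total learners
$$N_i=M[L(M_{d_i})\cup E_e]\quad(i\in A),\qquad N_i=M[E_e]\quad(i\notin A).$$
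Apply $h$ to their indices and take the list of the resulting learner. Let $Y_e$ be the union of these lists over the finitely many choices of the $d_i$, and put $Z_A^k=\Delta_eY_e$. Now let $(f,C,D)$ and $e_1,\dots,e_n$ be as in the statement.

Let $A=D$ and let $e$ be arbitrary. Adding $E_e$ to a list preserves both soundness and completeness, so the choice $d_i=e_i$ keeps the promise. Hence every $Y_e$ is complete on $f$, and so is $Z^k_D$.

Let $A\cap C=\emptyset$ and let $e$ be the least index of $f$. For every choice of the $d_i$, all $N_i$ are reliable on $f$ and those outside $A$ learn $f$. So every choice keeps the promise. Thus $Y_e$ is a finite union of lists sound on $f$, and $Z_A^k$ is sound on $f$. Lemma 10 completes the proof. □

## 5 Characterising Ex- and BC-Unionable Classes

Put $\mathcal R_k=I(M_0)\cup\dots\cup I(M_k)$.

**Theorem 12.** Let $I$ be **Ex** or **BC**. A class $\mathcal S\subseteq\mathcal R$ is

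(a) $I$-unionable iff, for every $k$, it has an $I$-learner confident on $\mathcal R_k$ and an $I$-learner reliable on $\mathcal R_k$;

(b) constructively $I$-unionable iff it has an $I$-learner confident on $\mathcal R$ and one can compute from $k$ an $I$-learner for it which is reliable on $\mathcal R_k$;

(c) constructively singleton-$I$-unionable iff it has an $I$-learner confident on $\mathcal R$;

(d) black-box $I$-unionable iff it has an $I$-learner confident on $\mathcal R$ and an $I$-learner reliable on $\mathcal R$.

**Proof.** By Lemma 7 we may argue with lists.

*Sufficiency.* Let $X$ and $Y$ identify $\mathcal S$, and take the vote with $n=1$, $Z_\emptyset=X$ and $Z_{\{1\}}=Y$. By Lemma 10 it learns $\mathcal S$, whatever its input learner $N$ is. It also learns every $f\in I(N)$ on which $X$ is sound and $Y$ is complete. This proves sufficiency in (a), (b) and (d). For (c), if $X$ identifies $\mathcal S$ and is sound on $\mathcal R$, then $X\cup E_0\cup\dots\cup E_e$ identifies $\mathcal S\cup(\{\varphi_e\}\cap\mathcal R)$.

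*Necessity.* For (a), let $Y_e$ identify $\mathcal S\cup I(M_e)$. Both $\bigcap_{e\le k}Y_e$ and $\bigcup_{e\le k}Y_e$ identify $\mathcal S$. The first is sound on $\mathcal R_k$ and the second is complete on $\mathcal R_k$.

For (c), take uniformly enumerable lists identifying the classes $\mathcal S\cup(\{\varphi_e\}\cap\mathcal R)$. Their diagonal intersection is complete on $\mathcal S$ and sound on $\mathcal R$.

For (b), the lists used for (a) can be computed from $k$. Furthermore, forming the union with the learner that always outputs $e$ shows that $\mathcal S$ is constructively singleton-$I$-unionable. So (c) applies.

For (d), the given machine succeeds on $(f,\emptyset,\emptyset)$ for all $f\in\mathcal S$ and on $(f,\{1\},\{1\})$ for all $f\in\mathcal R$. The vote built in Theorem 11(a) satisfies the hypotheses of Lemma 10 for all these promises. By the first kind, $Z_\emptyset$ is complete on $\mathcal S$ and both lists are sound on $\mathcal S$. By the second kind, $Z_\emptyset$ is sound on $\mathcal R$ and $Z_{\{1\}}$ is complete on $\mathcal R$. □

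A weakly confident learner becomes confident on $\mathcal R$ when ? is replaced by $0$. Thus we obtain the following.

**Corollary 13.** The constructively singleton-**Ex**-unionable classes are exactly those in **WConf**. The black-box **Ex**-unionable classes are exactly those in $\mathbf{WConf}\cap\mathbf{WRel}$.

This answers the first question of [10] positively. The second has a negative answer, witnessed by the *intersection* of the two classes in the non-union theorem.

**Proposition 14.** The class $\mathcal S=\{f\in\mathcal R\mid\varphi_{f(0)}=f\text{ and }f(x)=0\text{ for almost all }x\}$ is black-box **Ex**-unionable, and hence constructively **Ex**-unionable. It is not in **WConfRel**.

**Proof.** The first claim follows from Proposition 3(a) and Corollary 13. Suppose $M$ witnesses $\mathcal S\in\mathbf{WConfRel}$. By the recursion theorem there is a program $e$ which sets $\varphi_e(0)=e$ and then repeats two steps.

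1. Append zeros, one at a time and at least one, until $M$ outputs a number.
2. Search for an extension on which $M$ outputs ?, and adopt it.

Step 1 always ends, as otherwise $\varphi_e$ is a member of $\mathcal S$ which $M$ does not learn. Step 2 always ends, as otherwise $M$ learns every recursive extension of the current sequence, contrary to Proposition 3(b). So $\varphi_e$ is total, and $M$ alternates infinitely often between numbers and ? on it. This is a contradiction. □

Parts (a) and (b) of Theorem 12 still refer to the classes $\mathcal R_k$. The rest of the paper shows that this dependence on $k$ is essential.

## 6 Trees on which Learners Fail

From now on, *all lists are read in the **BC** sense*, and $X_0,X_1,\dots$ is an acceptable numbering of them. From $e$ one can compute an index of $L(M_e)$, which identifies $\mathbf{BC}(M_e)$ and hence $\mathbf{Ex}(M_e)$.

A *tree above $\sigma$* is an infinite, decidable, prefix-closed set whose members are prefixes of $\sigma$ or extensions of $\sigma$ by values in $\{0,1,2\}$. A *path* is a function all of whose prefixes are in the tree. A path is *isolated* if one of its prefixes is extended by no other path.

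**Lemma 15.** Let $T$ be a tree above $\sigma$.

(a) One can compute a list $\mathrm{Iso}(T)$ such that, for each isolated path $g$, almost all programs $p(\mathrm{Iso}(T),g[m])$ compute $g$.

(b) Let $g$ be a non-isolated recursive path and $\rho\prec g$. If $c(X,\tau)=c(X,\rho)$ for every $\tau\succeq\rho$ lying on a path, then $X$ is not complete on $g$.

**Proof.** (a) Offer $y\le2$ at $\tau\succeq\sigma$ if, for some $m>|\tau|$, all extensions of $\tau$ of length $m$ in $T$ extend $\tau y$. At a prefix of $g$, only the next value of $g$ can be offered. By König's lemma this value is offered once the prefix isolates $g$.

(b) Otherwise there is an $m\ge|\rho|$ such that $X$ offers $g(m)$ at $g[m]$ and another path $g'$ first differs from $g$ at $m$. The pair $(g[m],g(m))$ is counted in $c(X,g'[m'])$ for large $m'$, but not in $c(X,\rho)$. □

We shall *splice* trees as follows. Suppose that trees $T(\sigma,r)$ above $\sigma$ are given uniformly, together with a starting sequence $\sigma_0$ and a decidable condition for ending a phase. Phase $r$ begins at $\sigma_r$. Let $\sigma_{r+1}$ be the length-lexicographically first proper extension of $\sigma_r$ in $T(\sigma_r,r)$ which meets the condition, if there is one.

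For $m\ge|\sigma_0|$, let $r(m)$ be the greatest $r$ such that $\sigma_r$ exists and $|\sigma_r|\le m$. A finite search computes $r(m)$. The *spliced tree* consists of the prefixes of $\sigma_0$ and, for each $m\ge|\sigma_0|$, the nodes of length $m$ in $T(\sigma_{r(m)},r(m))$. It is prefix-closed because $\sigma_{r+1}\in T(\sigma_r,r)$, so it is a tree above $\sigma_0$. If every phase ends, its only path is $\bigcup_r\sigma_r$. If phase $r$ never ends, its paths are those of $T(\sigma_r,r)$.

To *attack a list $X$ at $u$*, start with the one-element sequence $\sigma_0=u$ and let $\rho$ end phase $r$ if $c(X,\rho)>c(X,\sigma_r)$. Write $U_u$ for the spliced tree and put $f_u=\bigcup_r\sigma_r$. An index of $f_u$ can be computed from the data of the attack.

**Lemma 16.** If $f_u$ is total, then $X$ is not sound on $f_u$. Otherwise $X$ is not complete on any non-isolated recursive path of $U_u$.

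**Proof.** In the first case $c(X,\sigma_r)$ is unbounded. In the second case apply Lemma 15(b) to the last $\sigma_r$. □

The next lemma supplies trees which have recursive paths, although finitely many given lists identify none of them. Call $w$ *tame* if $\{z\mid\langle n,z\rangle\in W_w\}$ is finite for every $n$. Fix an index $w_0$ of the empty set. Other values of $w$ are needed only for the $\Pi^0_6$-completeness result.

**Lemma 17.** From $\sigma$, a finite set $H\subseteq\mathbb N$ and $w$ one can compute a tree $T^*(\sigma,H,w)$ above $\sigma$, and there are partial $K$-recursive functions $\psi_0,\psi_1,\dots$, such that the following hold.

(a) If $w$ is not tame, the tree has finitely many paths.

(b) If $w$ is tame, no path is isolated and no $X_e$ with $e\in H$ identifies a path.

(c) If $w$ is tame, then $\psi_d(\sigma,H,w)$ is an index of a path for some $d\le|H|$. If in addition every $X_e$ with $e\in H$ is complete on $\mathcal R$, then $d=0$ works.

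**Proof.** We define uniformly recursive maps $t_s$ on binary strings such that $t_s(\alpha0)$ and $t_s(\alpha1)$ are incomparable extensions of $t_s(\alpha)$. Let $t_0(\alpha)=\sigma\alpha$. To *move* $\alpha$ to a proper extension $\beta$ at stage $s$, put $t_{s+1}(\alpha\gamma)=t_s(\beta\gamma)$ for all $\gamma$. Values not affected by a move are kept. Define the score
$$v(\alpha,\rho)=\sum_{e\in H}\min\{|\alpha|,\,c(X_e,\rho)\}.$$

*Even stage $s$.* Say that $\alpha$ *requires attention* if $v(\alpha,t_s(\beta))>v(\alpha,t_s(\alpha))$ for some $\beta\succ\alpha$ with $|\beta|\le s$. Move the length-lexicographically first such $\alpha$, if any, to the first such $\beta$.

*Odd stage $s$.* Run one more step of a repetition-free enumeration of $W_w$, which produces at most one element per step. If it produces $\langle n,z\rangle$, move every $\alpha$ of length $n$ to $\alpha0$.

Let $P_s$ be the set of functions which, for each $n$, extend some $t_s(\alpha)$ with $|\alpha|=n$. These sets are non-empty, compact and decreasing. Let $T^*(\sigma,H,w)$ contain those $\rho$ which are prefixes of members of $P_{|\rho|}$. This is a tree above $\sigma$ whose set of paths is $P=\bigcap_sP_s$.

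Suppose the proper prefixes of $\alpha$ move finitely often and $\alpha$ moves at finitely many odd stages. After all these moves, each move of $\alpha$ raises its score, which is at most $|H|\cdot|\alpha|$. So $\alpha$ moves finitely often.

(a) Let $n$ be least such that infinitely many pairs $\langle n,z\rangle$ are enumerated. By induction, strings of length below $n$ eventually stop moving. From then on, each $t_s(\alpha)$ with $|\alpha|=n$ only grows, and it grows infinitely often. So $P$ has at most $2^n$ members.

(b) By induction, $t(\alpha)=\lim_st_s(\alpha)$ exists for all $\alpha$. The members of $P$ are the unions of the values of $t$ along infinite binary sequences, so none is isolated.

For all $\beta\succeq\alpha$ we have $v(\alpha,t(\beta))=v(\alpha,t(\alpha))$. Otherwise $\alpha$ would require attention at almost all even stages, and $\alpha$ or an earlier string would move infinitely often.

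Call $e\in H$ *stuck at $\alpha$* if $c(X_e,t(\alpha))<|\alpha|$. Each summand of $v$ is non-decreasing, so in this case $c(X_e,t(\beta))=c(X_e,t(\alpha))$ for all $\beta\succeq\alpha$. Thus $e$ is stuck at all extensions of $\alpha$. By Lemma 15(b), $X_e$ is complete on no recursive path extending $t(\alpha)$.

If $X_e$ is sound on a recursive path $g$, then $c(X_e,\cdot)$ is bounded along $g$. So $e$ is stuck at some $\alpha$ with $t(\alpha)\prec g$, and $X_e$ does not identify $g$.

(c) Let $d$ be the largest number of members of $H$ stuck at a single string. Given $d$, the oracle $K$ finds $\alpha$ and $s_0$ such that no prefix of $\alpha$, including $\alpha$, moves at any stage $s\ge s_0$, and exactly $d$ members of $H$ are stuck at $\alpha$. We show how to compute the path $g=\bigcup_jt(\alpha0^j)$ from these data. The resulting program is $\psi_d(\sigma,H,w)$.

Call a stage $s\ge s_0$ *$j$-good* if
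$$c(X_e,t_s(\alpha0^i))\ge|\alpha|+i$$
for all $i\le j$ and all $e\in H$ not stuck at $\alpha$. This property is decidable. By the maximality of $d$, almost all stages are $j$-good.

At a $j$-good even stage, no $\alpha0^i$ with $1\le i\le j$ moves. Indeed, the summands of its score belonging to members not stuck at $\alpha$ are already maximal. A possible increase for a stuck member would make the earlier string $\alpha$ require attention.

At an odd stage $s\ge s_0$, the value $t_s(\alpha0^i)$ is either kept or replaced by its extension $t_s(\alpha0^{i+1})$. Hence, if $s$ is $j$-good, then $s+1$ is $j$-good and $t_s(\alpha0^j)\preceq t_{s+1}(\alpha0^j)$. At any $j$-good stage, $t_s(\alpha0^j)$ is therefore a prefix of $g$ of length at least $j$. Searching for good stages computes $g$.

Finally, if $e$ is stuck at $\alpha$, then $X_e$ is not complete on $g\in\mathcal R$. So $d=0$ when all the given lists are complete on $\mathcal R$. □

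## 7 Using the Program of a Learner

The following theorem shows that the votes $Z^k$ of Theorem 11(b) cannot in general be replaced by a single vote, even for $n=1$.

**Theorem 18.** Some **Fin**-learnable class is constructively **Ex**-unionable and constructively **BC**-unionable, but is black-box unionable for neither criterion. In particular, it is not in **WRel**.

**Proof.** For each $u$, attack $X_u$ at $u$ with the trees $T(\sigma,r)=T^*(\sigma,\{0,\dots,r-1\},w_0)$. Let $\mathcal S$ consist of the total $f_u$. Since $f_u(0)=u$, this class is **Fin**-learnable.

Given a total learner $M$, compute $k$ with $X_k=L(M)$. On a non-empty input $\tau$ with $u=\tau(0)$, the new learner checks whether $\tau\in U_u$ and $r(|\tau|)>k$ in the attack at $u$. If so, it outputs the index of $f_u$. On all other inputs it copies $M$.

This learner **Ex**-learns $\mathcal S$. Now let $f\in I(M)\setminus\mathcal S$ and $u=f(0)$. If $f_u$ is total, then $f$ is not a path of $U_u$. The same holds, by Lemma 17(b), if the last phase has a number above $k$. In the remaining case $r(m)\le k$ for all $m$. So the new learner eventually copies $M$ on $f$, and $\mathcal S$ is constructively $I$-unionable.

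Suppose some $X_u$ were sound on $\mathcal S$ and complete on $\mathcal R$. By Lemma 16, $f_u$ is not total. Then $U_u$ has a non-isolated recursive path by Lemma 17, which contradicts Lemma 16. Thus no **BC**-learner for $\mathcal S$ is reliable on $\mathcal R$.

A weakly reliable **Ex**-learner would become such a learner by outputting ? at its mind changes. Hence $\mathcal S\notin\mathbf{WRel}$, and Theorem 12(d) finishes the proof. □

Jain, Kötzing and Stephan [10, Theorem 19] gave **Ex**-learnable classes which are constructively **BC**-unionable but not **Ex**-unionable. We next prove the opposite separation. It uses a version for trees of the diagonalisation against teams (compare Smith [18]).

**Lemma 19.** From $\sigma$ and total learners $N_1,\dots,N_k$ one can compute a tree above $\sigma$, using only the values $0,1$ beyond $\sigma$, which has at most $2^k$ paths and none that is **Ex**-learnt by any $N_i$.

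**Proof.** For $k=0$ take the prefixes of $\sigma0^\infty$. For $k>0$ we splice, starting at $\sigma_0=\sigma$. The phases deal with the learners in cyclic order.

Suppose phase $r$ deals with $N$. Its tree is the union of the two trees above $\sigma_r0$ and $\sigma_r1$ given by induction for the other $k-1$ learners. A sequence $\rho$ ends the phase if

- $N(\sigma_r)=\,?$ or $N(\rho)\ne N(\sigma_r)$, or
- $\varphi_{N(\sigma_r)}(|\sigma_r|)$ halts within $|\rho|$ steps with a value different from $\rho(|\sigma_r|)$.

If all phases end, there is one path. No $N_i$ learns it, since a phase for $N_i$ which began after correct convergence could not end on that path.

If phase $r$ never ends, there are at most $2^k$ paths, and the other learners fail on them by induction. The learner $N$ converges to the number $N(\sigma_r)$ on all of them. This program is undefined at $|\sigma_r|$, since paths pass through both $\sigma_r0$ and $\sigma_r1$. So $N$ fails too. □

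**Theorem 20.** Some **Fin**-learnable class is constructively **Ex**-unionable but not **BC**-unionable.

**Proof.** Let $F(\sigma,r)$ be the tree of Lemma 19 for the total versions of $M_0,\dots,M_{r-1}$. Put
$$T(\sigma,r)=F(\sigma,r)\ \cup\bigcup_{\sigma\preceq\rho\in F(\sigma,r)}F(\rho2,r).$$
Every path of this tree is a path of one of the displayed trees $F$. Hence no path is **Ex**-learnt by any $M_e$ with $e<r$. The paths of $F(\sigma,r)$ are isolated in $F(\sigma,r)$, and therefore recursive, but they are not isolated in $T(\sigma,r)$.

Attack each $X_u$ at $u$ with these trees, and let $\mathcal S$ consist of the total $f_u$. This class is **Fin**-learnable. The learner from the proof of Theorem 18, with $k=e$ and the total version of $M_e$, **Ex**-learns $\mathcal S\cup\mathbf{Ex}(M_e)$.

Let $\mathcal T$ contain, for each attack with a last phase $r$, the paths of $F(\sigma_r,r)$. On input $\tau$, compute $r=r(|\tau|)$ in the attack at $\tau(0)$ and output $p(\mathrm{Iso}(F(\sigma_r,r)),\tau)$. By Lemma 15(a), this **BC**-learns $\mathcal T$. By Lemma 16, no $X_u$ identifies $\mathcal S\cup\mathcal T$. □

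## 8 Non-Constructive Unionability

In this section each number $u$ codes a tuple $\langle H,j,w,i\rangle$ with $H$ a finite set. The component $i$ is only a label. At $u$ we attack $X_j$ with the trees $T(\sigma,r)=T^*(\sigma,H,w)$. For an arbitrary set $J$ of codes, put
$$\mathcal S_J=\{f_u\mid u\in J\text{ and }f_u\text{ is total}\}.$$
The learner which outputs the index of $f_{\tau(0)}$ shows that $\mathcal S_J$ is **Fin**-learnable and in **WConf**. We write $[a]$ for $\{0,\dots,a-1\}$.

Let $\eta_d(u)=\psi_d(\sigma_r,H,w)$ if the attack at $u$ has a last phase $r$, and let it be undefined otherwise. This function is partial $K$-recursive. Put
$$\mathcal G_d=\{g\in\mathcal R\mid\eta_d(g(0))\text{ is defined and is an index of }g\}.$$
Each $\mathcal G_d$ is **Ex**-learnable: simulate the computation of $\eta_d(g(0))$ with approximations to $K$.

**Lemma 21.**

(a) Let $\mathcal T$ be $I$-learnable and identified by $X_e$. If all codes in $J$ have $w=w_0$ and almost all have $e\in H$, then $\mathcal S_J\cup\mathcal T$ is $I$-learnable.

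(b) Let $J$ be decidable. Suppose that, for each $e$, only finitely many codes in $J$ have $w$ tame and $e\notin H$. Then $\mathcal S_J$ is **BC**-unionable.

(c) Let $u=\langle H,j,w,i\rangle$ with $w$ tame. If $X_j$ is complete on $\mathcal G_0\cup\dots\cup\mathcal G_{|H|}$, then $f_u$ is total and $X_j$ is not sound on it. If all $X_e$ with $e\in H$ are complete on $\mathcal R$, then completeness of $X_j$ on $\mathcal G_0$ suffices.

(d) If $\mathcal S$ is $I$-unionable, then for every $a$ some $X_j$ is sound on $\mathcal S$ and complete on $\mathcal G_0\cup\dots\cup\mathcal G_a$.

**Proof.** (a) On input $\tau$ with $u=\tau(0)$, output the index of $f_u$ if $w=w_0$, $e\in H$ and $\tau\in U_u$. Otherwise copy a total learner for $\mathcal T$. For such $u$, Lemma 17(b) shows that a member of $\mathcal T$ can be a path of $U_u$ only if it equals $f_u$. So this learner learns $\mathcal T$ and almost all members of $\mathcal S_J$. Add the rest by Proposition 3(c).

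(b) Let $X_e$ identify a **BC**-learnable class $\mathcal T$. Obtain $J'$ from $J$ by removing the finitely many codes with $w$ tame and $e\notin H$. On input $\tau$ with $u=\tau(0)$, output $p(\mathrm{Iso}(U_u),\tau)$ if $u\in J'$ and $\tau\in U_u$. Otherwise copy a total learner for $\mathcal T$.

If $u\in J'$ and a member of $\mathcal T$ is a path of $U_u$, then $f_u$ is total or $w$ is not tame. In both cases $U_u$ has finitely many paths, so all are isolated. Thus the learner **BC**-learns $\mathcal T\cup\mathcal S_{J'}$. Again apply Proposition 3(c).

(c) If $f_u$ were not total, Lemma 17 would give a non-isolated path of $U_u$ in one of the stated classes $\mathcal G_d$. Both assertions therefore follow from Lemma 16.

(d) Take the union, over $d\le a$, of lists identifying $\mathcal S\cup\mathcal G_d$. □

**Theorem 22.** For every sequence $\mathcal C_0,\mathcal C_1,\dots$ of $I$-unionable classes, there is a **Fin**-learnable class which is both **Ex**- and **BC**-unionable and is contained in no $\mathcal C_a$.

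**Proof.** By Lemma 21(d), choose $j(a)$ such that $X_{j(a)}$ is sound on $\mathcal C_a$ and complete on $\mathcal G_0\cup\dots\cup\mathcal G_a$. Put $u_a=\langle[a],j(a),w_0,0\rangle$ and $J=\{u_a\mid a\in\mathbb N\}$. By Lemma 21(a), $\mathcal S_J$ is unionable for both criteria. By Lemma 21(c), $f_{u_a}\in\mathcal S_J\setminus\mathcal C_a$. □

Consider any learning criterion with countably many learners, where each learner learns exactly the subclasses of one class. By Theorem 22, its learnable classes cannot coincide with the unionable classes.

Likewise, no oracle makes all unionable classes constructively unionable. To see this, consider the countably many functions $h$ recursive in the oracle which satisfy $I(M_e)\subseteq I(M_{h(e)})$ for all $e$. Each class $\bigcap_eI(M_{h(e)})$ is unionable, so the theorem applies to these classes. For the empty oracle, the separation was shown in [10, Theorem 20 and Corollary 21].

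**Theorem 23.** With respect to many-one reducibility,

(a) $\{e\mid\mathbf{Ex}(M_e)\text{ is }\mathbf{Ex}\text{-unionable}\}$ is $\Pi^0_5$-complete;

(b) $\{e\mid\mathbf{BC}(M_e)\text{ is }\mathbf{BC}\text{-unionable}\}$ is $\Pi^0_6$-complete.

**Proof.** *Upper bounds.* The class $I(M_e)$ is $I$-unionable iff
$$\forall i\,\exists j\,\forall n\ \big[\varphi_n\in I(M_e)\cup I(M_i)\ \Rightarrow\ \varphi_n\in I(M_j)\big].$$
The relation $\varphi_n\in\mathbf{Ex}(M_e)$ is the conjunction of a $\Sigma^0_2$ and a $\Pi^0_2$ condition. The first says that the outputs converge to a number. The second says that $\varphi_n$ is total, all outputs on it are defined, and every number to which they converge is an index of $\varphi_n$. So the formula is $\Pi^0_5$ for **Ex**. The relation $\varphi_n\in\mathbf{BC}(M_e)$ is $\Sigma^0_3$, so the formula is $\Pi^0_6$ for **BC**.

*Lower bounds.* Let $B$ be a $\Pi^0_5$ set in case (a) and a $\Pi^0_6$ set in case (b). The set of indices of cofinite r.e. sets is $\Sigma^0_3$-complete, and this relativises [19]. Hence there is a predicate $Q$ with
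$$x\in B\iff\text{for every }a,\text{ the set }\{i\mid Q(x,a,i)\}\text{ is finite},$$
where $Q$ is $\Pi^0_2$ in case (a) and $\Pi^0_3$ in case (b).

In case (a), put
$$J_x=\{\langle[a],j,w_0,i\rangle\mid j\le i\text{ and }Q(x,a,i)\}.$$
In case (b), the $\Sigma^0_2$-completeness of finiteness gives a recursive function $w$ such that $w(x,a,i)$ is tame iff $Q(x,a,i)$. Put
$$J_x=\{\langle[a],j,w(x,a,i),i\rangle\mid j\le i\}.$$

The sets $J_x$ are uniformly $\Pi^0_2$, and in case (b) they are decidable. Write $u\in J_x$ as $\forall z\exists y\,R(x,u,z,y)$ with $R$ recursive. Consider the learner which, after reading the first value $u$, always conjectures the following program: on input $z$, wait for a $y$ with $R(x,u,z,y)$ and then compute $f_u(z)$. Its index can be computed from $x$, and it learns exactly $\mathcal S_{J_x}$ under either criterion.

If $x\in B$, then $\mathcal S_{J_x}$ is unionable by Lemma 21(a) or 21(b), respectively.

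If $x\notin B$, fix $a$ such that $Q(x,a,i)$ holds for infinitely many $i$. Suppose $\mathcal S_{J_x}$ is unionable, and take $j$ from Lemma 21(d) for this $a$. Choose $i\ge j$ with $Q(x,a,i)$. The corresponding code $u\in J_x$ has a tame third component. By Lemma 21(c), $f_u\in\mathcal S_{J_x}$ and $X_j$ is not sound on $f_u$. This contradicts the choice of $j$. □

The classical non-union theorem sets a confident learner against a reliable one. Our last result shows that these two kinds of learner do not detect every failure of unionability.

**Theorem 24.** There is a **Fin**-learnable class $\mathcal S$ such that $\mathcal S\cup\mathcal T$ is **Ex**-learnable for every $\mathcal T\in\mathbf{WConf}\cup\mathbf{WRel}$, while the union of $\mathcal S$ with the **Ex**-learnable class $\mathcal G_0$ is not **BC**-learnable.

**Proof.** Let $H_j=\{e<j\mid X_e\text{ is complete on }\mathcal R\}$. Put $J=\{\langle H_j,j,w_0,0\rangle\mid j\in\mathbb N\}$ and $\mathcal S=\mathcal S_J$.

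As $\mathcal S\in\mathbf{WConf}$, its union with any class in **WConf** is **Ex**-learnable. If $\mathcal T\in\mathbf{WRel}$, then, as in the proof of Theorem 18, some $X_e$ identifies $\mathcal T$ and is complete on $\mathcal R$. So $e\in H_j$ for all $j>e$, and Lemma 21(a) applies. By the last sentence of Lemma 21(c), no $X_j$ identifies $\mathcal S\cup\mathcal G_0$. □

## 9 Conclusion

Every effective way of combining **Ex**- or **BC**-learners under promises of confidence and reliability can be replaced by a vote. The programs of the learners contribute only a bound on their indices, and this bound is sometimes indispensable. For explanatory learning we obtained
$$\mathbf{WConfRel}\ \subset\ \mathbf{WConf}\cap\mathbf{WRel}=\text{black-box unionable}\ \subset\ \text{constructively unionable}\ \subset\ \text{unionable},$$
with all inclusions proper. The constructively singleton-unionable classes are exactly those in **WConf**. The unionable classes themselves are not captured by any countable family of learners.

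The proofs allow arbitrary finite numbers of mind changes, and they use the fact that a wrong function value is eventually refuted by the data. We do not know whether a comparable normal form exists for learning with bounded mind changes or for learning languages from positive data.
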